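\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\E}{{\rm E}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\bth}{\bar\theta}

\begin{document}

\title{Rate-optimal goodness-of-fit test for count distributions\\ without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A goodness-of-fit test is constructed for smooth families of count distributions with any finite number of parameters and arbitrary tails. Its statistic is asymptotically standard normal under the null hypothesis, and it needs neither resampling nor sample splitting. The test is consistent against every distribution outside the closure of the model and has non-trivial power against every contiguous direction not tangent to the model. Moreover, it attains the local minimax separation rate in total variation and in Hellinger distance simultaneously. These rates cannot be improved even by tests which know the parameter. Under a finite second moment the total variation rate is $n^{-1/2}$, which the usual Kolmogorov--Smirnov and generating function tests are shown to miss. For light-tailed families, a simpler statistic is asymptotically normal without any transformation and remains optimal in Hellinger distance.
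\end{abstract}

\section{Introduction}

Models for count data range from the light-tailed Poisson, Geometric, Bell and Borel laws to the Zeta and Sibuya laws, whose mean may be infinite. Omnibus tests for such models are commonly built on the empirical distribution function \cite{Henze,Klar}, on the empirical probability generating function (p.g.f.) \cite{Rueda} or, in recent work on the Zeta family, on Stein characterizations \cite{EH,BEK}. Their null limits generally depend on the parameter, so that they are calibrated by the bootstrap, and their consistency is established for fixed alternatives.

Di Noia, Barabesi, Marcheselli, Pisani and Pratelli \cite{DN} avoided resampling by comparing the observed and fitted probabilities of zero. Their main result (Proposition 3.1 there) concerns one-parameter families with finite second moment. It gives a normal null limit, together with consistency when the true probability of zero differs from that of the member of the family with the same mean. For the Poisson family, a variant based on the distribution function is given in \cite{DN2}, and data-driven score tests are studied in \cite{Inglot}.

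A separate literature asks how small a departure can be detected when the null distribution is fully specified. For total variation, answers depending on the null distribution were obtained in \cite{VV,BW19,CC} and sharpened in 2026; see \cite{Zhang} and the references there. Worst-case rates on finite alphabets are also known for the Hellinger distance \cite{DKW} and for shape-constrained hypotheses \cite{ADK}. For composite hypotheses, the review \cite[Section 3.5]{BW18} notes the lack of a complete minimax theory and of non-conservative rejection thresholds.

The present paper removes the three restrictions in the result of \cite{DN}: the scalar parameter, the moment assumption and the condition on the probability of zero. In exchange, smoothness is required of the whole probability mass function (p.m.f.). Consistency is also strengthened to consistency at the best possible rate, in two distances at once. To our knowledge, no earlier test for general count families with unknown parameters has been shown to combine exact asymptotic level with these rates. The main difficulty is the null distribution, in which a Gaussian quadratic form, a normal term and a Poisson-type term may all appear.

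Several ingredients are borrowed. The weights $p_j^{-2/3}$, the separate check of the tail mass and the total variation rate for a simple hypothesis come from \cite{VV,BW19}. Subtracting the observed count from each squared residual goes back to \cite{Zelt}, and truncated Pearson weights appear in \cite{BW19}. Unweighted squared residuals are calibrated by numerical integration in \cite{PTW}, and Poisson limits of Pearson's statistic under a simple hypothesis are found in \cite{RW}. Rounding the estimator is Le Cam's device \cite[Section 5.7]{vdV}, and the lower bound uses random signs as in \cite{IS,Pan}.

The assumptions and the rates are introduced in Section \ref{sec:prelim}. The main result is Proposition \ref{main} in Section \ref{sec:test}. Examples follow in Section \ref{sec:fam}, contiguous alternatives in Section \ref{sec:cont}, and the limitations of the results in Section \ref{sec:disc}.

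\section{Preliminaries}\label{sec:prelim}

A p.m.f. on $\mathbb N_0$ is identified with a sequence $q=(q_j)$, and $q(B)=\sum_{j\in B}q_j$. Products, ratios and roots of sequences are taken termwise, and $\|\cdot\|$ is the norm of $\ell^2$. For $r\in\{1,2\}$ let
$$d_r(q,p)=\Big(\sum_j|q_j^{1/r}-p_j^{1/r}|^r\Big)^{1/r}.$$
Thus $d_1$ is twice the total variation distance, $d_2$ is the Hellinger distance, and $\|q-p\|\le d_1(q,p)\le 2d_2(q,p)$.

Let $\M=\{p_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^k$ open and $p_\theta(j)>0$ for all $j$. The hypothesis $H_0$ states that the sampled p.m.f. belongs to $\M$. The following conditions are assumed throughout.
\begin{itemize}
\item[(A1)] As maps into $\ell^2$, $\theta\mapsto\sqrt{p_\theta}$ is $C^1$ and $\theta\mapsto p_\theta$ is $C^2$. Their derivatives $S_\theta$ and $\dot p_\theta=2\sqrt{p_\theta}\,S_\theta$ have rank $k$.
\item[(A2)] If $\|p_{\theta_n}-p_\theta\|\to0$, then $\theta_n\to\theta$.
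\end{itemize}
Fix $\theta$. By (A1), the quantities $|t-t'|$, $\|p_t-p_{t'}\|$ and $d_r(p_t,p_{t'})$ are comparable for $t,t'$ near $\theta$. By (A2), $\|p_t-p_\theta\|$ is bounded away from zero outside any neighbourhood of $\theta$. Hence $d_r(p_t,p_\theta)\le L\|p_t-p_\theta\|$ for some $L$ and all $t\in\Theta$. The triangle inequality then gives, for every p.m.f. $q$,
\begin{equation}\label{dist}
d_r(q,p_\theta)\le(1+2L)\,d_r(q,\M)+L\|q-p_\theta\|.
\end{equation}
Moreover, if $t_n\to\theta$ and $\theta_n\to\theta$, then
\begin{equation}\label{dqm}
\|\sqrt{p_{t_n}}-\sqrt{p_{\theta_n}}-S_\theta(t_n-\theta_n)\|=o(|t_n-\theta_n|).
\end{equation}
For fixed $\eta>0$, let $B_n=\{j:|p_{t_n}(j)-p_{\theta_n}(j)|>\eta p_{\theta_n}(j)\}$. On $B_n$ one has $p_{t_n}+p_{\theta_n}\le C_\eta(\sqrt{p_{t_n}}-\sqrt{p_{\theta_n}})^2$, and each fixed $j$ eventually leaves $B_n$. Therefore
\begin{equation}\label{ratio}
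p_{t_n}(B_n)+p_{\theta_n}(B_n)=o(|t_n-\theta_n|^2).
\end{equation}

Now let $p\in\M$ satisfy $n\|p\|>1$, and put $p_*=\max_jp_j$. Two sequences of weights are defined by
$$c_{1,j}=\min\{1,(\tau_1/p_j)^{2/3}\},\qquad c_{2,j}=\min\{1,\tau_2/p_j\},\qquad a_r=nc_rp,$$
where $\tau_r\in(0,p_*)$ solves $\|a_r\|=1$. There is exactly one solution, since $\|a_r\|$ increases strictly and continuously from $0$ to $n\|p\|$. The set of rare cells and the separation rate are
$$H_r=\{j:p_j\le\tau_r\},\qquad \rho_r=\Big(\sum_jp_jc_{r,j}^{r/2}\Big)^{1/r}.$$
When $p=p_\theta$, the rate is also written $\rho_{r,n}(\theta)$. Primes denote the same objects computed from another $p'\in\M$.

\begin{proposition}\label{weights}
Let $r\in\{1,2\}$.
\begin{itemize}
\item[(a)] For any p.m.f. $q$, with $m^2=n^2\sum_jc_{r,j}(q_j-p_j)^2$,
$$d_r(q,p)^r\le(m^r+2)\rho_r^r+|q(H_r)-p(H_r)|.$$
\item[(b)] $(\rho_r')^r\le4\rho_r^r+p'(\{j:p_j'>2p_j\})$.
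\item[(c)] $\big(\sum_{j\notin H_1}p_j^{2/3}\big)^{3/4}\le\sqrt n\,\rho_1\le\big(\sum_jp_j^{2/3}\big)^{3/4}$.
\item[(d)] Let $p=p_{\theta_n}$ with $\theta_n\to\theta\in\Theta$. Then $n\tau_r\to0$, $n\rho_r^r\to\infty$, $\liminf_n\sqrt n\rho_r>0$, and $\sup_{j>J_n}a_{r,j}\to0$ whenever $J_n\to\infty$.
\item[(e)] If in addition $p'=p_{t_n}$ with $t_n=\theta_n+O(n^{-1/2})$, then $\|a_r'-a_r\|\to0$ and $n\|(c_r'-c_r)p\|\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
The index $r$ is omitted where possible. Since $c_j^{2-r/2}p_j\le\tau$, with equality off $H$,
\begin{equation}\label{basic}
\frac1{n^2\tau}=\sum_j\frac{c_j^2p_j^2}{\tau}\le\rho^r,\qquad p(H)\le\rho^r.
\end{equation}
Every sequence $\delta$ therefore satisfies
\begin{equation}\label{holder}
\sum_{j\notin H}|\delta_j|^rp_j^{1-r}\le\Big(n^2\sum_jc_j\delta_j^2\Big)^{r/2}\rho^r.
\end{equation}
Indeed, for $r=2$ one has $1/p_j=c_j/\tau$ off $H$. For $r=1$ use the Cauchy--Schwarz inequality and $\sum_{j\notin H}c_j^{-1}=\tau^{-2}\sum_{j\notin H}c_j^2p_j^2\le(n\tau)^{-2}$.

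(a) Bound $|q_j^{1/r}-p_j^{1/r}|^r$ by $q_j+p_j$ on $H$ and by $|q_j-p_j|^rp_j^{1-r}$ off $H$, and apply \eqref{basic} and \eqref{holder}.

(b) Take $\delta^2=pp'c'$ in \eqref{holder}. As $\langle a,a'\rangle\le1$, this gives
$$\sum_{j\notin H}(p_j/p_j')^{1-r/2}p_j'(c_j')^{r/2}\le\rho^r.$$
Thus the cells with $p_j'\le2p_j$ contribute to $(\rho')^r$ at most $\sqrt2\rho^r$ off $H$, and at most $2\rho^r$ on $H$.

(c) The upper bound is H\"older's inequality applied to $p\sqrt c=(c^2p^2)^{1/4}p^{1/2}$. The lower bound follows from \eqref{basic} and $n^2\tau^{4/3}\sum_{j\notin H}p_j^{2/3}\le1$.

(d) One has $a_{1,j}\le n\tau_1^{2/3}p_j^{1/3}$, with equality at the mode. Since $\|a_1\|=1$, it follows that $\tau_1\le n^{-3/2}p_*^{-1/2}$ and $a_{1,j}\le(p_j/p_*)^{1/3}$. Next, $a_{2,j}=n\min\{p_j,\tau_2\}$. If $n\tau_2\ge\eta>0$ along a subsequence, every fixed $j$ would eventually have $a_{2,j}\ge\eta$, contradicting $\|a_2\|=1$. So $\sup_ja_{2,j}\le n\tau_2\to0$. The claims on $\rho_r$ follow from \eqref{basic}.

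(e) By \eqref{ratio} and a diagonal argument, there are sets $B_n$ with $np(B_n)+np'(B_n)\to0$, outside which $p_j'/p_j\to1$ uniformly. Let $a''$ be defined like $a$, from $p$, but with the threshold $\tau'$. Off $B_n$, the ratios of $a''$ and of $nc'p$ to $a'$ tend uniformly to one. On $B_n$, all three sequences have vanishing norm. Thus $\|a''-a'\|\to0$ and $\|nc'p-a'\|\to0$. One of the non-negative sequences $a,a''$ dominates the other termwise, so
$$\|a''-a\|^2\le\big|\|a''\|^2-\|a\|^2\big|\to0.$$
Both claims follow.
\end{proof}

For fixed $\theta$, dominated convergence and parts (c) and (d) give
\begin{equation}\label{rootn}
\rho_{r,n}(\theta)\to0,\qquad\sqrt n\,\rho_{1,n}(\theta)\to\Big(\sum_jp_\theta(j)^{2/3}\Big)^{3/4}\in(0,\infty].
\end{equation}
By H\"older's inequality, the last series is at most $(\sum_j(1+j)^up_\theta(j))^{2/3}(\sum_j(1+j)^{-2u})^{1/3}$. Hence a finite moment of any order $u>1/2$ makes $\rho_{1,n}(\theta)$ of order $n^{-1/2}$. This holds locally uniformly in $\theta$ if that moment is locally bounded.

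Given a random sample $X_1,\dots,X_n$, let $N_j$ be the number of observations equal to $j$. For a bounded sequence $b$ and a p.m.f. $y$, put
$$W(b,y)=\sum_jb_j\{(N_j-ny_j)^2-N_j\}.$$

\begin{proposition}\label{moments}
Let the sample be drawn from $q$.
\begin{itemize}
\item[(a)] $\E|W(b,q)|\le5n\|bq\|$.
\item[(b)] Let $0\le c_j\le1$, let $p$ be a p.m.f. with $n\|cp\|\le2$, and put $\sigma=n\|cq\|$. There is a random variable $\xi$ with $\E\xi\le4(1+\sigma)$ such that, for all p.m.f.s $y$ and all sets $B$,
$$n^2\sum_{j\in B}c_j(y_j-p_j)^2\le16h^2+2h^4,\qquad n\sum_{j\in B}c_j|N_j-nq_j|\,|y_j-p_j|\le\xi(h+h^2),$$
where $h^2=n\sum_{j\in B}(\sqrt{y_j}-\sqrt{p_j})^2$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\kappa(x,x')=\sum_jb_j(I_{\{x=j\}}-q_j)(I_{\{x'=j\}}-q_j)$. Then
$$W(b,q)=\sum_{i\ne l}\kappa(X_i,X_l)-\sum_jb_jq_j(2N_j-nq_j).$$
The kernel $\kappa$ is the degenerate Hoeffding projection of $b_xI_{\{x=x'\}}$, so the first sum has second moment at most $2n^2\|bq\|^2$. The second sum is at most $3n\|bq\|$ in absolute value.

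(b) Write $y-p=2\sqrt p\,u+u^2$ with $u=\sqrt y-\sqrt p$. The first inequality follows from $nc_jp_j\le2$. The second holds with $\xi=2\xi_1+\xi_2$, where
$$\xi_1^2=n\sum_jc_j^2p_j(N_j-nq_j)^2,\qquad\xi_2=\sup_jc_j|N_j-nq_j|\le\sigma+1+\Big(\sum_jc_j^2N_j(N_j-1)\Big)^{1/2}.$$
Finally, $\E\xi_1^2\le2\sigma$ and $\E\xi_2\le1+2\sigma$.
\end{proof}

\section{The test statistics}\label{sec:test}

Let $\widehat p=(N_j/n)$, and let $\hth$ minimize $\|\widehat p-p_t\|^2$ over $\Theta$ up to an error of at most $n^{-2}$. Put $\widehat R=\sqrt n(\widehat p-p_{\hth})$, and let $\bth$ be a point of the lattice $n^{-1/2}\mathbb Z^k$ nearest to $\hth$. For $t\in\Theta$, compute the objects of Section \ref{sec:prelim} from $p_t$, and put $c=(c_1+c_2)/2$ and $a=ncp_t$, so that $\|a\|\le1$. Define
$$T_n(t)=\|\widehat R\|^2+W(c,p_{\hth})+V_1(t)+V_2(t),\qquad V_r(t)=\frac{|\widehat p(H_r)-p_t(H_r)|}{\rho_r^r}.$$

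The reference distribution treats a cell as Gaussian if its expected frequency is at least one. In the other cells it treats the number of tied pairs as Poisson. Let $\zeta_j$ be standard normal and $\Pi_j$ Poisson with mean $\lambda_j=n^2p_t(j)^2/2$, all independent. With $\Lambda_t$ the orthogonal projection of $\ell^2$ onto the range of $\dot p_t$, set
$$G_t=\sqrt{p_t}\,\zeta-p_t\langle\sqrt{p_t},\zeta\rangle,\qquad R_t=(I-\Lambda_t)G_t,\qquad A=\{j:np_t(j)\ge1\}.$$
Let $F_{n,t}$ be the distribution function of
$$T_n^*(t)=\sum_{j\in A}\{(1+nc_j)R_{t,j}^2-a_j\}+\sum_{j\notin A}2c_j(\Pi_j-\lambda_j).$$
It can be computed by one-dimensional Fourier inversion. Indeed, with $\psi(x)=e^{ix}-1-ix$, the characteristic function of $T_n^*(t)$ is
$$s\mapsto\prod_l(1-2is\gamma_l)^{-1/2}\exp\Big\{-is\sum_{j\in A}a_j+\sum_{j\notin A}\lambda_j\psi(2sc_j)\Big\},$$
where the $\gamma_l$ are the eigenvalues of the covariance matrix of the finite vector $(\sqrt{1+nc_j}\,R_{t,j})_{j\in A}$.

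With $\Phi$ the standard normal distribution function, the test statistic is
$$Z_n=\Phi^{-1}\big(F_{n,\bth}(T_n(\bth))\big).$$
By convention, $Z_n=+\infty$ if $\bth\notin\Theta$, if $n\|p_{\bth}\|\le1$, or if $\|\widehat R\|^2>\sqrt n$. The hypothesis is rejected when $Z_n>z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{proposition}\label{main}
Assume (A1) and (A2). Let $\theta_n\to\theta\in\Theta$, let $r\in\{1,2\}$, and let the sample of size $n$ be drawn from $q_n$.
\begin{itemize}
\item[(i)] If $q_n=p_{\theta_n}$, then $Z_n$ converges in distribution to $\mathcal N(0,1)$. Hence the size tends to $\alpha$ uniformly on compact subsets of $\Theta$.
\item[(ii)] If $\liminf_n\inf_t\|q_n-p_t\|>0$, then $Z_n\to\infty$ in probability. This covers every fixed p.m.f. $q$ with $d_1(q,\M)>0$.
\item[(iii)] Let $\Delta_n=d_r(q_n,\M)\to0$, and let $p_{\theta_n}$ be a best fit up to a constant factor, that is, $d_r(q_n,p_{\theta_n})=O(\Delta_n)$. If $\Delta_n/\rho_{r,n}(\theta_n)\to\infty$, then $Z_n\to\infty$ in probability.
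\item[(iv)] The rate in (iii) is optimal. Let $\phi_n$ be any tests with $\limsup_n\E_{p_\theta}\phi_n\le\alpha$, and let $\alpha'>\alpha$. Then there are p.m.f.s $q_n$ such that
$$d_r(q_n,\M)\asymp d_r(q_n,p_\theta)\asymp\rho_{r,n}(\theta),\qquad\limsup_n\E_{q_n}\phi_n\le\alpha'.$$
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the estimator and the terms $V_r$.} Suppose that $\|q_n-p_\theta\|\to0$. Note that $\E\|\widehat p-q_n\|^2\le1/n$. By (A2), $\hth\to\theta$ in probability, and $t\mapsto\|q_n-p_t\|^2$ eventually has a minimizer $\vartheta_n\to\theta$. The Hessian of this function is $2\dot p_t^*\dot p_t-2\langle q_n-p_t,\ddot p_t\rangle$. For some $\gamma>0$ and large $n$, it is at least $2\gamma I$ on a fixed ball around $\theta$. With probability tending to one, the definition of $\hth$ therefore gives
$$\gamma|\hth-\vartheta_n|^2\le\|q_n-p_{\hth}\|^2-\|q_n-p_{\vartheta_n}\|^2\le2\langle\widehat p-q_n,p_{\hth}-p_{\vartheta_n}\rangle+n^{-2}.$$
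Hence $\hth$ and $\bth$ are both $\vartheta_n+O_P(n^{-1/2})$.

Call a deterministic sequence $t_n=\vartheta_n+O(n^{-1/2})$ \emph{admissible}. A ball of radius $Cn^{-1/2}$ contains boundedly many lattice points. By the union bound, any events $\mathcal E_n(t)$ satisfy
\begin{equation}\label{grid}
P(\mathcal E_n(t_n))\to0\ \text{ for all admissible }(t_n)\quad\Longrightarrow\quad P(\mathcal E_n(\bth))\to0.
\end{equation}
For admissible $t_n$, let $v=|q_n(H_r)-p_{t_n}(H_r)|/\rho_r^r$, with $H_r$ and $\rho_r$ computed at $t_n$. The variance of $\widehat p(H_r)$ is at most $(1+v)\rho_r^r/n$, and $n\rho_r^r\to\infty$. Thus
\begin{equation}\label{V}
V_r(t_n)=v+o_P(\sqrt{1+v}).
\end{equation}

From here to the end of Step 4, let $q_n=p=p_{\theta_n}$, so that $\vartheta_n=\theta_n$. Unprimed objects are computed at $\theta_n$, and primed ones at an admissible $t_n$. Since
$$|p(H_r')-p'(H_r')|\le2\sqrt{p'(H_r')}\,d_2(p,p')+d_2(p,p')^2$$
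and $d_2(p,p')=O(n^{-1/2})$, relations \eqref{basic} and \eqref{V} give $V_r(t_n)=o_P(1)$.

The sequence $\widehat G=\sqrt n(\widehat p-p)$ converges in distribution to $G_\theta$ in $\ell^2$, by the multinomial central limit theorem and the bound $\E\sum_{j>J}\widehat G_j^2\le\sum_{j>J}p_j$. Uniformly over bounded $x\in\mathbb R^k$,
$$\sqrt n(\widehat p-p_{\theta_n+x/\sqrt n})=\widehat G-\dot p_\theta x+o(1).$$
The near-minimality of $\hth$ and Pythagoras' theorem then give
\begin{equation}\label{res}
\|\widehat R-(I-\Lambda_\theta)\widehat G\|=o_P(1).
\end{equation}

\emph{Step 2: the remote cells.} Let $J_n\to\infty$ and $Y_n=W(cI_{\{j>J_n\}},p)$. Fix $s\in\mathbb R$ and put $\chi(x)=\psi(2sx)/(2x^2)$. This function is Lipschitz on $[0,1]$, with $\chi(0)=-s^2$. We show that
\begin{equation}\label{cf}
\E e^{isY_n}=\exp\Big\{\sum_{j>J_n}a_j^2\chi(c_j)\Big\}+o(1),
\end{equation}
and that $Y_n$ is asymptotically independent of $\widehat G$.

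The total $M=\sum_{j>J_n}N_j$ is Binomial with success probability $\pi_n=\sum_{j>J_n}p_j\to0$. Its law is within total variation $\pi_n$ of the Poisson law with the same mean \cite{BH}. In proving \eqref{cf}, the counts $N_j$, $j>J_n$, may thus be taken as independent Poisson variables with means $\nu_j=np_j$. Then $w_j=(N_j-\nu_j)^2-N_j$ has mean zero and variance $2\nu_j^2$, so that $|\E\psi(sc_jw_j)|\le s^2a_j^2$. As $\|a\|\le1$ and $\sup_{j>J_n}a_j\to0$,
$$\prod_{j>J_n}\E e^{isc_jw_j}=\exp\Big\{\sum_{j>J_n}\E\psi(sc_jw_j)\Big\}+o(1).$$
Fix $\eta\in(0,1)$ and first let $\nu_j\le\eta$. Then $\E[w_j^2I_{\{N_j\ne2\}}]=O(\nu_j^3)$. The event $\{N_j=2\}$ has probability $\nu_j^2/2+O(\nu_j^3)$, and on it $w_j=2+O(\nu_j)$. Since $|\psi(x)|\le x^2/2$ and $|\psi'(x)|\le|x|$,
$$\E\psi(sc_jw_j)=\tfrac12\nu_j^2\psi(2sc_j)+O(c_j^2\nu_j^3)=a_j^2\chi(c_j)+O(\eta a_j^2),$$
with constants depending only on $s$. Now let $\nu_j>\eta$. Then $\E|w_j|^3\le C_\eta\nu_j^3$ and $c_j\le a_j/\eta$. Both $\E\psi(sc_jw_j)$ and $a_j^2\chi(c_j)$ thus equal $-s^2a_j^2+O(a_j^3)$, with constants depending on $s$ and $\eta$. Summing over $j>J_n$, and letting $n\to\infty$ and then $\eta\to0$, proves \eqref{cf}.

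For the independence, return to the original sample and condition on $(N_j)_{j>J_n}$. The other counts are multinomial, with $n-M$ trials and probabilities $p_j/(1-\pi_n)$. Since $(n-M)/(1-\pi_n)=n+o_P(\sqrt n)$, the conditional law of any finite set of coordinates of $\widehat G$ converges in probability to the unconditional limit. Tightness of $\widehat G$ in $\ell^2$ completes the argument.

\emph{Step 3: decomposition of the statistic.} It suffices to prove (i) along some further subsequence of any given subsequence. So assume that $a_j\to a_j^\circ$ for each $j$, whence $\|a^\circ\|\le1$. Choose $J_n\to\infty$ so slowly that $\sum_{j\le J_n}(a_j-a_j^\circ)^2\to0$. By Proposition \ref{moments}(a), $Y_n$ is tight. We may thus assume that $(\widehat G,Y_n)$ converges in distribution to $(G_\theta,Y)$, with $Y$ independent of $\zeta$. None of these choices depends on $t_n$.

Write $D_{n,J}\approx D_{n,J}'$ if $\lim_J\limsup_nP(|D_{n,J}-D_{n,J}'|>\eta)=0$ for all $\eta>0$. We claim that
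\begin{equation}\label{dec}
T_n(t_n)\approx Q_J(\widehat R)+Y_n,\qquad Q_J(x)=\|x\|^2+\sum_{j\le J}a_j^\circ\Big(\frac{x_j^2}{p_\theta(j)}-1\Big).
\end{equation}
The $j$th term of $W(c',p_{\hth})$ is $nc_j'(\widehat R_j^2-\widehat p_j)$, and $nc_j'\to a_j^\circ/p_\theta(j)$ by Proposition \ref{weights}(e). This settles the cells $j\le J$. For the others, apply Proposition \ref{moments}(b) with the weights $c'$, $y=p_{\hth}$ and $B=\{j>J\}$. By \eqref{dqm} one has $h\approx0$, so $W(c'I_B,p_{\hth})\approx W(c'I_B,p)$. Finally, by Proposition \ref{moments}(a),
$$\E|W(c'I_B,p)-Y_n|\le5n\|(c'-c)p\|+5\Big(\sum_{J<j\le J_n}a_j^2\Big)^{1/2}.$$
The right side vanishes as $n\to\infty$ and then $J\to\infty$, which proves \eqref{dec}. In particular, $T_n(t_n)-T_n(\theta_n)=o_P(1)$.

\emph{Step 4: the limit and the reference distribution.} One can write $R_t=\sqrt{p_t}(\zeta-\omega_t)$, where
$$\omega_t=\Omega_t\zeta=\sqrt{p_t}\langle\sqrt{p_t},\zeta\rangle+2S_t(\dot p_t^*\dot p_t)^{-1}\dot p_t^*G_t.$$
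The operator $\Omega_t$ has finite rank and is continuous in $t$ in Hilbert--Schmidt norm. The kernel of $I-\Omega_\theta$ is spanned by $\sqrt{p_\theta}$ and the range of $S_\theta$. If $b\ge0$ and $\|b\|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{omega}
\sum_{j>J}b_j\E\big|(\zeta_j-\omega_{t,j})^2-\zeta_j^2\big|\le2e_J+e_J^2,\qquad e_J^2=\sum_{j>J}\E\omega_{t,j}^2.
\end{equation}
Up to a constant, $Q_J(R_\theta)$ is a quadratic form in $\zeta$. As $J\to\infty$, its mean converges by \eqref{omega}, and its operator converges in Hilbert--Schmidt norm to
$$K=(I-\Omega_\theta)^*\,{\rm diag}(p_\theta+a^\circ)\,(I-\Omega_\theta).$$
This operator is non-negative and has the same kernel as $I-\Omega_\theta$, so $K\ne0$. Let $\mu_l>0$ be its non-zero eigenvalues, with orthonormal eigenvectors $u_l$. Then $Q_J(R_\theta)$ converges in mean square to
\begin{equation}\label{Q}
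Q={\rm const}+\sum_l\mu_l(\langle u_l,\zeta\rangle^2-1).
\end{equation}
By \eqref{res} and \eqref{dec}, $T_n(\theta_n)$ converges in distribution to $Q+Y$. The distribution function $F$ of $Q+Y$ is continuous, because this variable has an independent chi-squared summand.

Now consider $T_n^*(t_n)$. Put $U_j=a_j'(\zeta_j^2-1)$ for $j\in A'$ and $U_j=2c_j'(\Pi_j-\lambda_j')$ otherwise. These variables are independent and centred, with variances $2(a_j')^2$. Each fixed $j$ eventually belongs to $A'$, and $\E\|R_{t_n}-R_\theta\|^2\to0$. Hence \eqref{omega} and $\|a'-a\|\to0$ give
$$T_n^*(t_n)\approx Q_J(R_\theta)+Y_n^*,\qquad Y_n^*=\sum_{j>J_n}U_j.$$
The variable $Y_n^*$ is asymptotically independent of $R_\theta$, since $R_\theta$ is a mean square limit of functions of finitely many $\zeta_j$.

For $j\notin A'$ one has $\E e^{isU_j}=\exp\{(a_j')^2\chi(c_j')\}$. For $j\in A'$ the same holds with an error $O((a_j')^3)$ in the exponent, because there $c_j'\le a_j'$. These errors have vanishing sum over $j>J_n$. Moreover, using $a_j\le np_j$,
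$$\sum_j\big|(a_j')^2\chi(c_j')-a_j^2\chi(c_j)\big|\le C\|a'-a\|+Cn\|(c'-c)p\|\to0.$$
By \eqref{cf}, $Y_n^*$ converges in distribution to $Y$. Thus $F_{n,t_n}\to F$, uniformly since $F$ is continuous. The convention $Z_n=+\infty$ applies with vanishing probability, so \eqref{grid} yields
\begin{equation}\label{pit}
\Phi(Z_n)=F(T_n(\theta_n))+o_P(1).
\end{equation}
The limit $F(Q+Y)$ is uniform on $(0,1)$, and (i) is proven. The subsequence argument also shows that the laws $F_{n,t_n}$ are tight for every sequence $t_n\to\theta$.

\emph{Step 5: consistency.} Under the assumption of (ii), the inequality
$$n^{-1/2}\|\widehat R\|\ge\inf_t\|q_n-p_t\|-\|\widehat p-q_n\|$$
gives $P(\|\widehat R\|^2>\sqrt n)\to1$. For a fixed $q$, $\inf_t\|q-p_t\|=0$ implies $d_1(q,\M)=0$ by Scheff\'e's lemma. This proves (ii).

Under the assumptions of (iii), Step 1 applies. By \eqref{grid} and the tightness of $F_{n,t_n}$, it suffices to show that $T_n(t_n)\to\infty$ in probability for admissible $t_n$. Write $q=q_n$ and $p=p_{t_n}$, and compute all objects at $t_n$.

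Since $\|p_{\vartheta_n}-p_{\theta_n}\|\le2\|q-p_{\theta_n}\|=O(\Delta_n)$ and $n^{-1/2}=o(\Delta_n)$, one has $|t_n-\theta_n|=O(\Delta_n)$. Proposition \ref{weights}(b) and \eqref{ratio} then give
$$\rho_{r,n}(t_n)^r\le4\rho_{r,n}(\theta_n)^r+o(\Delta_n^2)=o(\Delta_n^r).$$
Put $\delta=q-p$ and $m^2=n^2\sum_jc_j\delta_j^2$, and let $v$ be as in \eqref{V}. Because $d_r(q,p)\ge\Delta_n$ and $c_r\le2c$, Proposition \ref{weights}(a) forces $m+v\to\infty$.

With $e=p_{\hth}-p$,
$$W(c,p_{\hth})=W(c,q)+2n\sum_jc_j(N_j-nq_j)(\delta_j-e_j)+n^2\sum_jc_j(\delta_j-e_j)^2.$$
Here $\sigma=n\|cq\|\le1+m$, so the first term is $O_P(1+m)$. The centred sum $n\sum_jc_j(N_j-nq_j)\delta_j$ has variance at most $n^3\sum_jc_j^2q_j\delta_j^2\le\sigma m^2$. By Proposition \ref{moments}(b), applied with $B=\mathbb N_0$ and $h=O_P(1)$, and by the Cauchy--Schwarz inequality, all terms involving $e$ are $O_P(1+m)$. Together with \eqref{V}, this gives
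\begin{equation}\label{power}
T_n(t_n)\ge W(c,p_{\hth})+V_r(t_n)=m^2+v+O_P\big((1+m)^{3/2}+\sqrt{1+v}\big).
\end{equation}
The right side diverges in probability, and (iii) is proven.

\emph{Step 6: the lower bound.} Let $p=p_\theta$, and let $c,a,\rho$ now stand for $c_r,a_r,\rho_r$. If $L_n$ is the likelihood ratio of a mixture of alternatives, the average power of $\phi_n$ is at most $\E_p\phi_n+(\E_pL_n^2-1)^{1/2}$. By \eqref{rootn} and Proposition \ref{weights}(d), either $r=1$ and $\rho\asymp n^{-1/2}$, or $\sqrt n\rho\to\infty$.

In the first case, take a finitely supported $f$ with $\sum_jf_j=0$ outside the range of $\dot p_\theta$, and put $q_n=p+\eta f/\sqrt n$. By (A1) and (A2), $\inf_t\|q_n-p_t\|\sim\eta n^{-1/2}\|(I-\Lambda_\theta)f\|$. So both distances in (iv) are of order $n^{-1/2}$. Since $\E_pL_n^2\le\exp\{\eta^2\sum_jf_j^2/p_j\}$, a small fixed $\eta>0$ gives the claim.

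In the second case, let $\varepsilon_j$ be independent symmetric signs, let $0<\eta\le1/4$, and put
$$q^\varepsilon=p\{1+\eta(\varepsilon\sqrt c-\bar\varepsilon)\},\qquad\bar\varepsilon=\sum_j\varepsilon_jp_j\sqrt{c_j}.$$
This is a p.m.f. with $1/2\le q^\varepsilon/p\le3/2$. Since $\sum_jp_j^2c_j\le1/n$, the variable $\sqrt n\bar\varepsilon$ is sub-Gaussian with variance factor one. For an independent copy $\varepsilon'$, the Cauchy--Schwarz inequality gives
$$\E_pL_n^2=\E\Big(\sum_j\frac{q^\varepsilon_jq^{\varepsilon'}_j}{p_j}\Big)^n\le\E\exp\Big\{\eta^2\sum_ja_j\varepsilon_j\varepsilon_j'-\eta^2n\bar\varepsilon\bar\varepsilon'\Big\}\le e^{\eta^4}(1-4\eta^4)^{-1/4}.$$
For a small fixed $\eta$, the average power is thus at most $\alpha'+o(1)$. As $\bar\varepsilon=O_P(n^{-1/2})=o_P(\rho)$, the signs can be chosen so that $\bar\varepsilon=o(\rho)$ and the power at $q_n=q^\varepsilon$ is at most $\alpha'+o(1)$. For this choice,
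$$d_r(q_n,p)\asymp\Big(\sum_jp_j|\varepsilon_j\sqrt{c_j}-\bar\varepsilon|^r\Big)^{1/r}\sim\rho,\qquad\|q_n-p\|\le n^{-1/2}+|\bar\varepsilon|=o(\rho).$$
By \eqref{dist}, $d_r(q_n,\M)\asymp\rho$, and (iv) is proven.
\end{proof}

\begin{remark}\rm
The only fixed alternatives left out of (ii) are limits of members of $\M$, such as the point mass at zero for the Poisson family. By (A2), each $p_\theta$ has positive $\ell^2$ distance from the set of these alternatives. One may also put $Z_n=+\infty$ whenever $\widehat p$ is within $n^{-1/4}$ of that set. Proposition \ref{main} is then unchanged, and the test is consistent against every $q\notin\M$.
\end{remark}

For light tails, the Fourier inversion can be avoided by keeping only the weights $c_2$. Suppose that, locally uniformly in $t\in\Theta$,
\begin{equation}\label{light}
\sum_{j:\,p_t(j)\le x}p_t(j)\le Cx\qquad\text{for all }x>0.
\end{equation}
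This holds if $p_t(j+1)/p_t(j)$ is locally uniformly bounded by a constant less than one for large $j$. With $\tau_2$ computed at $\bth$, and with the same convention as for $Z_n$, define
$$\widetilde Z_n=\frac{\tau_2}{\sqrt2}\sum_j\frac{(N_j-np_{\hth}(j))^2-N_j}{\max\{p_{\bth}(j),\tau_2\}}+V_2(\bth).$$

\begin{proposition}\label{simple}
Under (A1), (A2) and \eqref{light}, parts (i) and (ii) of Proposition \ref{main}, and part (iii) with $r=2$, hold for $\widetilde Z_n$.
\end{proposition}

\begin{proof}
Steps 1--3 and the expansion in \eqref{power} apply with $c_2$ in place of $c$. This gives (ii) and (iii). Under $H_0$ one now has $a_j\le n\tau_2\to0$. Hence $a^\circ=0$, $\sum_{j>J_n}a_j^2\to1$ and $\sqrt2\,\widetilde Z_n=Y_n+o_P(1)$. A cell with $c_j>\eta$ has $p_j<\tau_2/\eta$, so \eqref{light} yields
$$\sum_{j:\,c_j>\eta}a_j^2\le C(n\tau_2)^2/\eta\to0$$
for every $\eta>0$. The exponent in \eqref{cf} therefore tends to $\chi(0)=-s^2$, and $Y_n$ converges in distribution to $\mathcal N(0,2)$.
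\end{proof}

\section{The test statistic for some families of distributions}\label{sec:fam}

By dominated convergence, the smoothness in (A1) holds if each $\log p_t(j)$ is $C^2$ and the sequence
$$p_t(j)\{1+|\nabla\log p_t(j)|^2+|\nabla^2\log p_t(j)|\}$$
has, locally in $t$, a summable majorant. The rank condition and (A2) hold if the parameter is a $C^1$ function of finitely many probabilities.

Under \eqref{light}, the Hellinger rate has a simple form. Let $D(x)=\#\{j:p_\theta(j)>x\}$. Then $n^{-2}=\tau_2^2(D(\tau_2)+O(1))$ and $\rho_2^2=\tau_2(D(\tau_2)+O(1))$. At most $2C$ of the probabilities lie in any interval $(x/2,x]$, so $D(\tau_2)-D(1/n)=O(\log D(\tau_2))$. Consequently
\begin{equation}\label{hell}
\rho_{2,n}(\theta)\sim n^{-1/2}D(1/n)^{1/4}.
\end{equation}

\subsection{Shifted Borel, Geometric, Bell and Poisson families}

The families considered in \cite{DN} all have the form $p_\theta(j)\propto b_j\theta^j$, with $b_j>0$ and $\theta>0$ below the radius of convergence. For the shifted Borel law with parameter $\lambda\in(0,1)$, one takes $\theta=\lambda e^{-\lambda}$. The logarithmic derivatives are $O(1+j)$, the probabilities decay at least geometrically, and $\theta$ is proportional to $p_\theta(1)/p_\theta(0)$. So (A1) and (A2) hold, and $\rho_{1,n}\asymp n^{-1/2}$ locally uniformly.

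The table gives the limit of $p_\theta(j+1)/p_\theta(j)$, which verifies \eqref{light}, and the quantity entering \eqref{hell}.
\begin{center}
\begin{tabular}{llll}
\toprule
Family & $b_j$ & Limit of the ratio & Equivalent of $D(1/n)$\\
\midrule
Shifted Borel & $(j+1)^j/(j+1)!$ & $\lambda e^{1-\lambda}$ & $\log n/(\lambda-1-\log\lambda)$\\
Geometric & $1$ & $\theta$ & $\log n/\log(1/\theta)$\\
Bell & $B_j/j!$ & $0$ & $\log n/\log\log\log n$\\
Poisson & $1/j!$ & $0$ & $\log n/\log\log n$\\
\bottomrule
\end{tabular}
\end{center}
Here $B_j$ is the $j$th Bell number. Its row uses the log-concavity of $B_j/j!$ \cite{AKK} and the relation $\log(B_j/j!)\sim-j\log\log j$ \cite[Chapter 6]{dB}. Both $Z_n$ and $\widetilde Z_n$ thus apply to all four families.

\subsection{Negative Binomial family}

Let $p_\theta(j)\propto\Gamma(j+\beta)\pi^j/j!$, with both $\beta>0$ and $\pi\in(0,1)$ unknown. The logarithmic derivatives are again $O(1+j)$. The ratios $p_\theta(j+1)/p_\theta(j)=(j+\beta)\pi/(j+1)$ tend to $\pi$, and the first two of them determine $(\beta,\pi)$ smoothly. Both statistics apply, with $\rho_{1,n}\asymp n^{-1/2}$ and $\rho_{2,n}\asymp n^{-1/2}(\log n)^{1/4}$.

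\subsection{Zeta and Sibuya families}

The shifted Zeta family is $p_\beta(j)\propto(j+1)^{-1-\beta}$, with $\beta>0$. The shifted Sibuya family is $p_\beta(j)=\frac{\beta}{j+1}\prod_{i=1}^j(1-\beta/i)$, with $0<\beta<1$. In both cases, locally uniformly in $\beta$, one has $p_\beta(j)\asymp(j+1)^{-1-\beta}$ and the logarithmic derivatives are $O(\log(j+2))$. Also, $\beta$ is a smooth function of $p_\beta(0)$ and $p_\beta(1)$. Proposition \ref{main} therefore applies, although the mean is infinite for $\beta\le1$.

Suppose that $r=2$, or that $r=1$ and $\beta<1/2$. Splitting the sums at $j=\tau_r^{-1/(1+\beta)}$ gives
$$n^{-2}\asymp\tau_r^{(1+2\beta)/(1+\beta)},\qquad\rho_r^r\asymp\tau_r^{\beta/(1+\beta)}.$$
For $r=1$ and $\beta=1/2$, it gives $n^{-2}\asymp\tau_1^{4/3}\log(1/\tau_1)$ and $\rho_1\asymp\tau_1^{1/3}\log(1/\tau_1)$. Together with \eqref{rootn}, these relations yield
$$\rho_{2,n}(\beta)\asymp n^{-\beta/(1+2\beta)},\qquad\rho_{1,n}(\beta)\asymp\begin{cases}n^{-1/2},&\beta>1/2,\\ n^{-1/2}(\log n)^{3/4},&\beta=1/2,\\ n^{-2\beta/(1+2\beta)},&\beta<1/2.\end{cases}$$
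Here the expected number of tied pairs in $H_2$ is of order one, and $c_j\ge1/2$ on $H_2$. The Poisson part of the reference distribution thus persists in the limit.

\section{Asymptotic behaviour under contiguous alternatives}\label{sec:cont}

Even when the separation rates are slower than $n^{-1/2}$, the test based on $Z_n$ reacts to each fixed direction of departure at the scale $n^{-1/2}$.

\begin{proposition}\label{local}
Suppose that $\sqrt n(\sqrt{q_n}-\sqrt{p_\theta})\to g/2$ in $\ell^2$, with $g$ outside the range of $S_\theta$. Then $\liminf_nP_{q_n}(Z_n>z_{1-\alpha})>\alpha$ for every $\alpha\in(0,1)$.
\end{proposition}

\begin{proof}
Take a subsequence attaining the lower limit, and refine it as in Step 3 with $\theta_n=\theta$. By \cite[Lemma 3.10.11]{vdVW}, $\langle g,\sqrt{p_\theta}\rangle=0$, and under $p_\theta$ the log-likelihood ratio equals
$$\sum_jg_j\widehat G_j/\sqrt{p_\theta(j)}-\|g\|^2/2+o_P(1).$$
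Truncating this sum at $J$ causes an error of variance at most $\sum_{j>J}g_j^2$. So the log-likelihood ratio converges, jointly with $T_n(\theta)$, to $\langle g,\zeta\rangle-\|g\|^2/2$. By \eqref{pit} and Le Cam's third lemma, $\Phi(Z_n)$ converges under $q_n$ to $F(Q^g+Y)$, where $Q^g$ is \eqref{Q} with $\zeta+g$ in place of $\zeta$. The limiting power is thus at least $P(Q^g+Y>x)$, where $x$ is the largest solution of $F(x)=1-\alpha$.

Since $g\notin\ker K$, there is an index $l$ with $\langle u_l,g\rangle\ne0$. A non-central chi-squared variable is stochastically larger than a central one, so removing the shifts of all other indices cannot increase the last probability. It is therefore at least
$$P\big(\mu_l\langle u_l,\zeta+g\rangle^2+U>x\big),\qquad U=Q+Y-\mu_l\langle u_l,\zeta\rangle^2.$$
The variable $U$ is independent of $\langle u_l,\zeta\rangle$, and $P(U<x)\ge1-\alpha>0$. On $\{U<x\}$ the remaining shift strictly increases the conditional probability. Hence the displayed probability exceeds $P(Q+Y>x)=\alpha$.
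\end{proof}

\begin{remark}\rm
The mixtures studied in \cite{DN} are $q_n=p_\theta+\lambda(y-p_\theta)/\sqrt n$, where $\lambda>0$ and the p.m.f. $y$ has the same mean as $p_\theta$. If $\sum_jy_j^2/p_\theta(j)<\infty$, they correspond to $g=\lambda(y-p_\theta)/\sqrt{p_\theta}$. In the families of Section 4.1 the score is affine in $j$, so $g$ is orthogonal to the range of $S_\theta$. Proposition \ref{local} then covers every such $y\ne p_\theta$. By contrast, the test of \cite{DN} has limiting power $\alpha$ when $y_0=p_\theta(0)$.
\end{remark}

The next result shows that the standard omnibus tests do not share property (iii). Let $\widetilde\theta$ be an estimator such that, under $p_\theta$, $\sqrt n(\widetilde\theta-\theta)=n^{-1/2}\sum_i\ell(X_i)+o_P(1)$, with $\ell$ centred and square integrable. The process $\Gamma_n(j)=\sqrt n\sum_{i\le j}(\widehat p_i-p_{\widetilde\theta}(i))$ then has a Gaussian null limit $\Gamma$ in the supremum norm.

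\begin{proposition}\label{others}
Let a test reject when $\Psi(\Gamma_n)>x_n$, where $\Psi$ is continuous in the supremum norm, $x_n\to x$ in $p_\theta$-probability, and $P(\Psi(\Gamma)\ge x)\le\alpha$. If $\sum_jp_\theta(j)^{2/3}<\infty$, there are alternatives $q_n$ against which this test has power at most $\alpha+o(1)$, while the power of the test based on $Z_n$ tends to one.
\end{proposition}

\begin{proof}
Take $M$ consecutive blocks of $k+2$ integers. On each block choose a vector of $\ell^1$ norm $M^{-1/2}$ orthogonal to the constants and to the $k$ components of $\ell$. Let $f$ be the sum of these vectors. Then $\sum_j|f_j|=\sqrt M$ and $\|f\|\le1$, while the partial sums $\bar f(j)=\sum_{i\le j}f_i$ are bounded by $M^{-1/2}$.

For fixed $M$, the alternatives $p_\theta+f/\sqrt n$ are contiguous. By Le Cam's third lemma, $\Gamma_n$ converges under them to $\Gamma+\bar f$. The upper limit of the power is at most $P(\Psi(\Gamma+\bar f)\ge x)$, which is at most $\alpha+o(1)$ as $M\to\infty$. So, if $M=M_n\to\infty$ slowly enough, the resulting alternatives $q_n$ give power at most $\alpha+o(1)$, and $d_1(q_n,p_\theta)=\sqrt{M_n/n}\to0$.

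On the other hand, \eqref{dist} gives $\sqrt n\,d_1(q_n,\M)\ge(\sqrt{M_n}-L)/(1+2L)$. In view of \eqref{rootn}, Proposition \ref{main}(iii) applies with $\theta_n=\theta$.
\end{proof}

Proposition \ref{others} covers the test of \cite{DN}, for which $\Psi(\Gamma_n)=|\Gamma_n(0)|$, and the bootstrap Kolmogorov--Smirnov test of \cite{Henze}. It also covers supremum norms and integrably weighted $L^2$ norms of the empirical p.g.f. process, which equals $(1-s)\sum_j\Gamma_n(j)s^j$. It does not cover statistics that sum $\Gamma_n$ over all $j$ without weights, such as those in \cite{Klar}.

\section{Discussion}\label{sec:disc}

A normal null limit without resampling, the main attraction of the test in \cite{DN}, is compatible with omnibus consistency and optimal separation rates, whatever the tails and the number of parameters. The lower bound applies to tests whose level is controlled at a single $p_\theta$. Estimating the parameter therefore costs at most a constant factor in the detectable distance.

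Some limitations remain. The model must have full support and be smooth in the sense of (A1), whereas \cite{DN} requires smoothness only of the probability of zero. The statistic $Z_n$ needs a numerical integration, and the simpler $\widetilde Z_n$ is shown to be optimal only for light tails and in Hellinger distance. Optimality concerns rates and not constants, and uniformity holds on compact parameter sets. Finally, all results are asymptotic and no simulation study is reported. The approximation may be slow for light tails, since only logarithmically many cells are then informative, so the finite-sample level should be assessed before the test is used with small samples.

\end{document}
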